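\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}

\title{From Noisy Data to Storage Certificates:\\ A Short Proof for Networks of Polynomial Subsystems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Akbarzadeh, Nejati and Lavaei showed that a matrix inequality built from one trajectory of an unknown polynomial subsystem yields a quadratic \emph{control storage certificate} and a \emph{decentralized} controller. Their setting assumes a known dictionary of monomials, a known coupling matrix, and a known energy bound on the noise in the derivative data. We give a shorter, self-contained proof of this theorem, with the same certificate, controller, decay rate and supply rate. The proof evaluates the matrix inequality at a \emph{single vector} formed from the actual noise, and the dissipation inequality is read off from the resulting identity. It needs no Schur complement and no Cauchy--Schwarz or Young estimate. As in the original proof, the values of the controller must be admissible inputs, and we show that this proviso cannot be dropped. The identity also shows that one tuning parameter can be removed from the hypothesis. Under the original compositional conditions, summing the local certificates gives a \emph{control barrier certificate} for the network.
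\end{abstract}

\section{Introduction}\label{sec:intro}

Direct data-driven control replaces a model of the plant by linear combinations of recorded samples. \citet{depersis} developed this approach for linear systems, and \citet{guo} extended it to polynomial systems with noisy data. The resulting design conditions are matrix inequalities that involve a bound on the noise but not the noise itself. They are commonly justified through Young's inequality for matrices \citep{depersis,guo}, the matrix S-lemma \citep{waarde}, or Petersen's lemma \citep{bisoffi}.

When the goal is safety, the object to be designed is a \emph{barrier certificate} \citep{prajna}. For a large network, dissipativity theory \citep{willems,arcak} allows one to assemble it from storage functions of the subsystems. \citet{source} combined these two lines of work. Their main result, Theorem~3.5 of that paper, constructs a \emph{control storage certificate} (CSC) for each unknown subsystem from one noisy trajectory. Their Theorem~4.1 then sums the CSCs into a \emph{control barrier certificate} (CBC). Related work treats data-driven dissipative synthesis for linear systems and networks \citep{nguyen,welikala} and the stabilization of infinite polynomial networks \citep{zaker}.

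The only proof of the main result that we know of is the original one. It starts from a lemma representing the closed loop by data. It then bounds the coupling term by the Cauchy--Schwarz and Young inequalities, bounds the noise term by Young's inequality for matrices, and compares the outcome with a Schur complement of the hypothesis. The treatment of the noise is that of \citet[Theorem~1 and Remark~1]{guo}, and the whole chain appears again in the small-gain counterpart of the theorem \citep[Theorem~2]{smallgain}.

\medskip\noindent{\bf Key contributions.} We replace this chain by one scalar identity, obtained by evaluating the assumed matrix inequality at one vector (Theorem~\ref{thm:main}). The setting is unchanged: the dictionary, the coupling matrix and a noise bound are known. We make explicit one requirement that the original proof uses tacitly, namely that the controller takes admissible values. The identity also gives the same conclusion under a weaker matrix inequality with one parameter fewer (Corollary~\ref{cor:free}).

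The underlying devices are not new. Expressing the closed loop through the samples is the idea of \citet{depersis} and \citet{guo}. Testing a matrix inequality on a vector that contains the uncertainty is the elementary direction of the S-procedure; see \citet{waarde} and, closest to our argument, the proof of Theorem~2 of \citet{guo}, which does this for a different inequality. Our contribution is the observation that one such test proves the theorem of \citet{source} with no preparatory estimate. The summation in Section~\ref{sec:comp} is standard and is included to make the passage from data to the network certificate complete.

\section{Problem formulation}\label{sec:problem}

The definitions in this section follow \citet{source}.

\subsection{Notation}
We write $[a;b]$ for the vertical stacking of $a$ and $b$, and $\|\cdot\|$ for the Euclidean norm. The symbols $\mathbf I$ and $\mathbf 0$ stand for identity and zero matrices whose size is clear from the context, and $\mathsf{blkdiag}$ forms a block diagonal matrix. For symmetric matrices, $P\succeq Q$ (resp.\ $P\succ Q$) means that $P-Q$ is positive semidefinite (resp.\ definite).

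\subsection{Individual subsystems}
\begin{definition}
A continuous-time nonlinear polynomial system (ct-NPS) has the form
\begin{equation}\label{eq:sys}
\Xi_i\colon\ \dot x_i=A_i\mathcal R_i(x_i)+B_iu_i+D_iw_i,
\qquad \mathcal R_i(x_i)=\Theta_i(x_i)x_i,
\end{equation}
with state $x_i\in X_i\subseteq\R^{n_i}$, control input $u_i\in U_i\subseteq\R^{m_i}$ and internal input $w_i\in W_i\subseteq\R^{n_i}$. The dictionary $\mathcal R_i(x_i)\in\R^{M_i}$ consists of nonconstant monomials, and $\Theta_i(x_i)\in\R^{M_i\times n_i}$ is a matrix polynomial.
\end{definition}
The constant matrices $A_i,B_i$ are unknown, whereas $\mathcal R_i$, $\Theta_i$ and the constant matrix $D_i$ are given. We call a feedback $\kappa_i\colon X_i\to\R^{m_i}$ \emph{admissible} if $\kappa_i(X_i)\subseteq U_i$. Every feedback is admissible when $U_i=\R^{m_i}$.

\subsection{Interconnected networks}
\begin{definition}\label{def:net}
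Given subsystems $\Xi_1,\dots,\Xi_N$ and a real matrix $\mathbb M$, the network $\Xi$ is obtained by imposing
\begin{equation}\label{eq:topology}
[w_1;\dots;w_N]=\mathbb M\,[x_1;\dots;x_N].
\end{equation}
Its state is $x=[x_1;\dots;x_N]\in X=\prod_iX_i$ and its input is $u=[u_1;\dots;u_N]\in U=\prod_iU_i$. If $X_{0_i},X_{a_i}\subseteq X_i$ are the initial and unsafe sets of $\Xi_i$, those of $\Xi$ are $X_0=\prod_iX_{0_i}$ and $X_a=\prod_iX_{a_i}$.
\end{definition}

\subsection{Control storage and barrier certificates}
The symbol $\mathsf L$ denotes the derivative along the dynamics at the input values under consideration. Thus $\mathsf L\mathcal S_i(x_i)=\nabla\mathcal S_i(x_i)^\top(A_i\mathcal R_i(x_i)+B_iu_i+D_iw_i)$.

\begin{definition}\label{def:csc}
Let $\eta_i,\mu_i,\lambda_i>0$, and let
\[
s_i(w_i,x_i)=w_i^\top Z_i^{11}w_i+2w_i^\top Z_i^{12}x_i+x_i^\top Z_i^{22}x_i
\]
be a supply rate with $Z_i^{11}$ symmetric and $Z_i^{22}\preceq0$. Put $Z_i^{21}=(Z_i^{12})^\top$. A nonnegative differentiable function $\mathcal S_i$ is a CSC for $\Xi_i$ if
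\begin{subequations}
\begin{equation}\label{eq:levels}
\mathcal S_i\le\eta_i\ \text{ on }X_{0_i},\qquad \mathcal S_i\ge\mu_i\ \text{ on }X_{a_i},
\end{equation}
and each $x_i\in X_i$ has an input $u_i\in U_i$ such that, for all $w_i\in W_i$,
\begin{equation}\label{eq:diss}
\mathsf L\mathcal S_i(x_i)\le-\lambda_i\mathcal S_i(x_i)+s_i(w_i,x_i).
\end{equation}
\end{subequations}
\end{definition}

\begin{definition}\label{def:cbc}
Let $\mu>\eta>0$ and $\lambda>0$. A nonnegative differentiable function $\mathcal B$ is a CBC for $\Xi$ if $\mathcal B\le\eta$ on $X_0$, $\mathcal B\ge\mu$ on $X_a$, and each $x\in X$ has an input $u\in U$ such that $\mathsf L\mathcal B(x)\le-\lambda\mathcal B(x)$.
\end{definition}

Inequality~\eqref{eq:diss} involves $A_i$ and $B_i$, so it cannot be checked directly. This leads to the problem solved by \citet{source}.

\medskip\noindent\fbox{\begin{minipage}{0.97\linewidth}
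\begin{problem}
From one noisy trajectory of each subsystem, obtain a CSC and a feedback that uses only the state of that subsystem. Combine these into a CBC and a controller for $\Xi$.
\end{problem}
\end{minipage}}

\section{Data-driven construction of CSCs and local controllers}\label{sec:data}

Sample a trajectory of $\Xi_i$ at $\mathcal T$ instants. Let $\mathcal U_i$, $\mathcal W_i$ and $\mathcal N_i$ be the matrices whose columns are the samples of $u_i$, $w_i$ and $\mathcal R_i(x_i)$. The recorded derivative matrix $\mathcal X_i^1$ is the matrix of samples of $\dot x_i$ plus an unknown noise matrix $\Phi_i\in\R^{n_i\times\mathcal T}$. In terms of the known matrix $\mathcal Y_i:=\mathcal X_i^1-D_i\mathcal W_i$, equation~\eqref{eq:sys} at the sampling instants reads
\begin{equation}\label{eq:data}
A_i\mathcal N_i+B_i\,\mathcal U_i=\mathcal Y_i-\Phi_i .
\end{equation}

\begin{assumption}\label{ass:noise}
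A matrix $\Psi_i$ with $\Phi_i\Phi_i^\top\preceq\Psi_i\Psi_i^\top$ is known.
\end{assumption}

The following is Theorem~3.5 of \citet{source}; Remark~\ref{rem:same} compares the two formulations.

\begin{theorem}\label{thm:main}
Consider a ct-NPS $\Xi_i$ whose data satisfy Assumption~\ref{ass:noise}. Let $P_i\succ0$ and a matrix polynomial $\mathcal H_i(x_i)\in\R^{\mathcal T\times n_i}$ satisfy
\begin{equation}\label{eq:match}
\mathcal N_i\mathcal H_i(x_i)=\Theta_i(x_i)P_i^{-1}.
\end{equation}
Let $\alpha_i,\lambda_i,\pi_i>0$, let $\bar Z_i^{11}$ be symmetric, $\bar Z_i^{21}=(\bar Z_i^{12})^\top$ and $\bar Z_i^{22}\preceq0$. Suppose that, for all $x_i\in X_i$,
\begin{equation}\label{eq:lmi}
\Lambda_i(x_i):=
\begin{bmatrix}
\bar Z_i^{22}-\mathcal G_i(x_i)&\mathcal H_i(x_i)^\top&\bar Z_i^{21}\\
\mathcal H_i(x_i)&\alpha_i\mathbf I&\mathbf 0\\
\bar Z_i^{12}&\mathbf 0&\bar Z_i^{11}-\frac1{\pi_i}D_i^\top D_i
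\end{bmatrix}\succeq0,
\end{equation}
where
\[
\mathcal G_i(x_i)=\mathcal Y_i\mathcal H_i(x_i)+\mathcal H_i(x_i)^\top\mathcal Y_i^\top
+\alpha_i\Psi_i\Psi_i^\top+\pi_i\mathbf I+\lambda_iP_i^{-1}.
\]
Define
\begin{gather*}
\mathcal S_i(x_i)=x_i^\top P_ix_i,\qquad
\kappa_i(x_i)=\mathcal U_i\mathcal H_i(x_i)P_ix_i,\\
Z_i^{11}=\bar Z_i^{11},\qquad Z_i^{12}=\bar Z_i^{12}P_i,\qquad Z_i^{22}=P_i\bar Z_i^{22}P_i .
\end{gather*}
Then \eqref{eq:diss} holds with $u_i=\kappa_i(x_i)$ for all $x_i\in X_i$ and all $w_i\in\R^{n_i}$. Consequently, if \eqref{eq:levels} holds for some $\eta_i,\mu_i>0$ and $\kappa_i$ is admissible, then $\mathcal S_i$ is a CSC for $\Xi_i$ with decentralized controller $\kappa_i$.
\end{theorem}

\noindent{\bf Proof.} Drop the index $i$, fix a state $x$ and an internal input $w$, and put $y=Px$ and $h=\mathcal H(x)y$. Then $\mathcal Uh=\kappa(x)$ by definition, and $\mathcal Nh=\Theta(x)x=\mathcal R(x)$ by~\eqref{eq:match}. Multiplying \eqref{eq:data} by $h$ gives $A\mathcal R(x)+B\kappa(x)=(\mathcal Y-\Phi)h$, so
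\begin{equation}\label{eq:lie}
\mathsf L\mathcal S(x)=2y^\top\mathcal Yh-2y^\top\Phi h+2y^\top Dw .
\end{equation}
Now evaluate \eqref{eq:lmi} at
\[
v=[\,y;\ \Phi^\top y;\ w\,].
\]
The four $\bar Z$-blocks contribute $s(w,x)$, and $y^\top P^{-1}y=\mathcal S(x)$. Expanding and then using~\eqref{eq:lie}, we get
\begin{align}
0\le v^\top\Lambda(x)v
&=s(w,x)-\big(2y^\top\mathcal Yh+\alpha\|\Psi^\top y\|^2+\pi\|y\|^2+\lambda\mathcal S(x)\big)\notag\\
&\qquad+2y^\top\Phi h+\alpha\|\Phi^\top y\|^2-\tfrac1\pi\|Dw\|^2\notag\\
&=s(w,x)-\lambda\mathcal S(x)-\mathsf L\mathcal S(x)
-\alpha\,y^\top(\Psi\Psi^\top-\Phi\Phi^\top)y-\tfrac1\pi\|\pi y-Dw\|^2.\label{eq:identity}
\end{align}
The last two subtracted terms are nonnegative, the first by Assumption~\ref{ass:noise}. This proves~\eqref{eq:diss}. Since $\mathcal S\ge0$ and $P\bar Z^{22}P\preceq0$, the final assertion follows from Definition~\ref{def:csc}. \hfill$\blacksquare$

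\begin{remark}\label{rem:same}
\citet{source} write $\Theta_i^\dagger(x_i)\mathcal N_i\mathcal H_i(x_i)$ in place of $P_i^{-1}$, where $\Theta_i^\dagger$ is the left pseudoinverse. The two matrices are equal by~\eqref{eq:match}. Hence their conditions (3.6), (3.7a)--(3.7b) and (3.7c) are exactly \eqref{eq:match}, \eqref{eq:levels} and \eqref{eq:lmi}, and their certificate, controller and supply rate are those above. They also assume that $\mathcal N_i$ has full row rank. This makes \eqref{eq:match} solvable but is not needed afterwards. Finally, their proof establishes \eqref{eq:diss} for $\kappa_i$ and takes $\kappa_i(x_i)\in U_i$ for granted. Section~\ref{sec:case} shows that the CSC conclusion can fail without this proviso.
\end{remark}

\begin{remark}
The reason for the saving is that the original proof completes the same square twice. Young's inequality for matrices uses $\alpha^{-1}\|h+\alpha\Phi^\top y\|^2\ge0$ to bring the term $\alpha^{-1}\mathcal H^\top\mathcal H$ into the bound on $\mathsf L\mathcal S$. The Schur complement then brings the same term into the hypothesis, so that the two can be compared. With $\Phi^\top y$ as the middle entry of $v$, the off-diagonal blocks $\mathcal H$ and $\mathcal H^\top$ produce the noise term of \eqref{eq:lie} exactly, and neither step is needed. It does not matter that $\Phi$ is unknown, because \eqref{eq:lmi} may be evaluated at any vector.
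\end{remark}

The last square in \eqref{eq:identity} is a known quadratic form in $v$. Keeping it instead of discarding it removes $\pi_i$ and places $D_i$ off the diagonal, as in the usual dissipativity inequalities for linear systems.

\begin{corollary}\label{cor:free}
Theorem~\ref{thm:main} remains true, with all other hypotheses unchanged, if \eqref{eq:lmi} is replaced by
\begin{equation}\label{eq:free}
\Lambda_i^0(x_i):=
\begin{bmatrix}
\bar Z_i^{22}-\mathcal G_i^0(x_i)&\mathcal H_i(x_i)^\top&\bar Z_i^{21}-D_i\\
\mathcal H_i(x_i)&\alpha_i\mathbf I&\mathbf 0\\
\bar Z_i^{12}-D_i^\top&\mathbf 0&\bar Z_i^{11}
\end{bmatrix}\succeq0,
\end{equation}
where $\mathcal G_i^0=\mathcal G_i-\pi_i\mathbf I$ does not depend on $\pi_i$. Moreover, \eqref{eq:lmi} implies \eqref{eq:free}.
\end{corollary}

\noindent{\bf Proof.} Drop the index, take any $\pi>0$, and put $C=[\,\pi\mathbf I\ \ \mathbf 0\ \ {-D}\,]$. Then $\Lambda^0=\Lambda+\frac1\pi C^\top C$, which gives the second claim. The equality in \eqref{eq:identity} does not use $\Lambda\succeq0$. Since $Cv=\pi y-Dw$, it can be written as
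\[
s(w,x)-\lambda\mathcal S(x)-\mathsf L\mathcal S(x)
=v^\top\Lambda^0(x)v+\alpha\,y^\top(\Psi\Psi^\top-\Phi\Phi^\top)y .
\]
The right-hand side is nonnegative by \eqref{eq:free} and Assumption~\ref{ass:noise}. \hfill$\blacksquare$

\section{Compositional construction of a CBC for the network}\label{sec:comp}

We now recover Theorem~4.1 of \citet{source}. As there, the argument is the summation of storage functions from dissipativity theory \citep{arcak}.

\begin{theorem}\label{thm:comp}
Let $\Xi$ be a network as in Definition~\ref{def:net}. Suppose that each $\Xi_i$ has a CSC $\mathcal S_i$ and an admissible controller $\kappa_i$ given by Theorem~\ref{thm:main} or Corollary~\ref{cor:free}. Put $\mathbf Z^{rr'}=\mathsf{blkdiag}(Z_1^{rr'},\dots,Z_N^{rr'})$ for $r,r'\in\{1,2\}$, and assume that
\begin{equation}\label{eq:comp}
\eta:=\sum_{i=1}^N\eta_i<\mu:=\sum_{i=1}^N\mu_i,
\qquad
\Gamma:=\begin{bmatrix}\mathbb M\\\mathbf I\end{bmatrix}^\top
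\begin{bmatrix}\mathbf Z^{11}&\mathbf Z^{12}\\\mathbf Z^{21}&\mathbf Z^{22}\end{bmatrix}
\begin{bmatrix}\mathbb M\\\mathbf I\end{bmatrix}\preceq0 .
\end{equation}
Then $\mathcal B(x)=\sum_i\mathcal S_i(x_i)$ is a CBC for $\Xi$ with constants $\eta$, $\mu$ and $\lambda=\min_i\lambda_i$, under the controller $u=[\kappa_1(x_1);\dots;\kappa_N(x_N)]$.
\end{theorem}

\noindent{\bf Proof.} Summing \eqref{eq:levels} gives $\mathcal B\le\eta$ on $X_0=\prod_iX_{0_i}$ and $\mathcal B\ge\mu$ on $X_a=\prod_iX_{a_i}$. By \eqref{eq:topology}, $\sum_is_i(w_i,x_i)=x^\top\Gamma x\le0$. Summing \eqref{eq:diss} therefore gives $\mathsf L\mathcal B(x)\le-\sum_i\lambda_i\mathcal S_i(x_i)\le-\lambda\mathcal B(x)$ on $X$. \hfill$\blacksquare$

\begin{remark}
Safety follows by the usual barrier argument \citep{prajna}. If a closed-loop solution starts in $X_0$ and lies in $X$ during $[0,t]$, then $\mathcal B(x(t))\le\mathcal B(x(0))\le\eta<\mu$, so $x(t)\notin X_a$. Solutions from $X_0$ that evolve in the state set $X$ thus avoid $X_a$ at all times.
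\end{remark}

\section{Case study: A scalar subsystem}\label{sec:case}

The following example can be checked by hand. We omit the subsystem index and consider
\[
\dot x=x+u+w,\qquad \mathcal R(x)=x,\qquad X=W=[-5,5],\qquad X_0=[-1,1],\qquad X_a=[4,5].
\]
Take the single sample $(x,u,w)=(1,-4,0)$ with $\Phi=\Psi=1$, so that $\mathcal N=1$, $\mathcal U=-4$ and $\mathcal Y=-2$. Choose $P=\mathcal H=\alpha=\lambda=1$. Then \eqref{eq:match} holds, $\mathcal S(x)=x^2$, $\kappa(x)=-4x$, and \eqref{eq:levels} holds with $\eta=1$ and $\mu=16$.

\subsection{The identity}
For $\pi=1$, $\bar Z^{11}=1$ and $\bar Z^{12}=\bar Z^{22}=0$, the quadratic form of $\Lambda$ is $(v_1+v_2)^2$, so \eqref{eq:lmi} holds. Here $v=[x;x;w]$ and $\mathsf L\mathcal S(x)=-6x^2+2xw$, and \eqref{eq:identity} becomes
\[
4x^2=w^2-x^2-(-6x^2+2xw)-0-(x-w)^2 .
\]

\subsection{The need for admissibility}
Keep these choices and let $U=[-4,4]$. Every hypothesis of Theorem~\ref{thm:main} other than admissibility holds. At $x=5$ and $w=0$, each $u\in U$ gives $\mathsf L\mathcal S(x)=10(5+u)>0$. The right-hand side of \eqref{eq:diss} is negative there for all $\lambda>0$ and $Z^{22}\le0$. Hence $\mathcal S$ is not a CSC for this input set.

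\subsection{The weaker condition}
Now take $U=\R$ and the passivity supply rate $s(w,x)=2wx$, that is, $\bar Z^{11}=\bar Z^{22}=0$ and $\bar Z^{12}=1$. The quadratic form of $\Lambda^0$ is $v_1^2+(v_1+v_2)^2$, so Corollary~\ref{cor:free} applies. The last diagonal entry of $\Lambda$ is $-1/\pi$, so \eqref{eq:lmi} fails for every $\pi>0$. Condition \eqref{eq:free} is therefore strictly weaker than \eqref{eq:lmi}.

\section{Conclusion}
The data-driven dissipation inequality of \citet{source} follows from evaluating their matrix inequality at $[P_ix_i;\Phi_i^\top P_ix_i;w_i]$. With their level-set and compositional conditions, and with admissible controllers, this gives their storage and barrier certificates with unchanged constants. Because the computation is an identity, it also displays the slack in the dissipation inequality and shows that the parameter $\pi_i$ can be dispensed with.

\end{document}
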